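\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dec}{\mathsf{D}}

\begin{document}

\title{The Asymmetry Threshold for Volumetric Controllability Scores of Laplacian Networks Is $n^{-1/2}$ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Volumetric Controllability Score (VCS) of a symmetric network is uniform, and this fact has been used to interpret the scores of nearly symmetric brain networks. We determine, up to logarithmic factors, how much asymmetry it tolerates in the worst case. For every $n\geq2$, we construct Laplacian dynamics on an $n$-node path in which opposite edge weights differ by a fraction $1/\sqrt n$, and yet one node has VCS exactly $1$ at all terminal times beyond a prescribed one. The construction uses widely separated weights on different edges. Conversely, suppose that opposite weights of a Laplacian network differ by a fraction $o(1/(\sqrt n\log^4n))$. We prove that the uniform allocation is then asymptotically optimal and that the total excess of the scores over $2/n$ vanishes, uniformly in the graph, the weights, and the terminal time. The constant $2$ is best possible. If, in addition, no edge carries more than a fixed fraction $q<1$ of a weighted degree, the VCS approaches the uniform vector in $\ell^1$. For signed matrices whose size is a power of two, arbitrarily small asymmetry can produce complete concentration.
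\end{abstract}

\begin{IEEEkeywords}
Centrality, controllability scores, Laplacian dynamics, lower bounds, robustness
\end{IEEEkeywords}

\section{Introduction}

Measured networks are seldom exactly undirected. Before a property of undirected networks is used to interpret a centrality computed from data, one should know how much directionality the property can withstand.

We study this question for the Volumetric Controllability Score (VCS), which Sato and Terasaki \cite{ST} introduced together with the Average Energy Controllability Score (AECS) for systems
\begin{align}
\dot x(t)=Ax(t),\qquad A\in\Real^{n\times n}. \label{system}
\end{align}
The VCS divides a unit input budget among the nodes so that the reachable ellipsoid has the largest volume. Sato and Kawamura \cite{SK} proved that the uniform vector $\one/n$ is a VCS whenever $A$ is symmetric. This holds for every graph, every choice of weights, and every terminal time. They anticipated that near symmetry would keep the VCS closer to uniform than the AECS, and they related the small spread of the VCS in their brain data to the near symmetry of the Laplacians.

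Subsequent work has not quantified this expectation. The closest result is that of Yamada and Sato \cite{YS}, who proved that the scores of Hurwitz systems are locally Lipschitz in $A$, with a neighborhood and a constant that depend on the reference matrix. Our objective is to find how far the uniformity theorem of \cite{SK} extends while remaining independent of the graph, the weights, and the terminal time.

\begin{table}[t]
\centering
\caption{VCS $p$ of $n$-Node Laplacian Networks with Relative Asymmetry at Most $\eps$}
\label{table:summary}
\begin{tabular}{lll}
\toprule
Asymmetry & Conclusion & Source\\
\midrule
$\eps=0$ & $p=\one/n$ for every network & \cite{SK}\\
$\eps=o(n^{-1/2}\log^{-4}n)$ & $\sum_i(p_i-2/n)_+\to0$ for all networks & Theorem \ref{thm:scores}\\
 & $\|p-\one/n\|_1\to0$ for all $q$-spread networks, $q<1$ fixed & Theorem \ref{thm:scores}\\
$\eps= n^{-1/2}$ & $p=(1,0,\dots,0)$ for some weighted path & Theorem \ref{thm:example}\\
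$\eps=2n^{-1/2}$, $n$ large & $p=(1,0,\dots,0)$ for some $\frac23$-spread network & Theorem \ref{thm:example}\\
\bottomrule
\end{tabular}
\end{table}

Let $\eps$ bound the relative difference between the weights of opposite edges of a Laplacian network. Our contributions, summarized in Table \ref{table:summary}, are the following.
\begin{itemize}
\item For every $n\geq2$, we construct a path with $\eps=1/\sqrt n$ whose VCS is concentrated on one node. For $n=90$, the size of the networks in \cite{SK}, this asymmetry is below $11\%$. The weights of different edges in the construction are widely separated.
\item We prove that the exponent $1/2$ is optimal. If $\eps=o(n^{-1/2}\log^{-4}n)$, the total excess of the scores over $2/n$ tends to zero. If also no edge carries more than a fixed fraction $q<1$ of a weighted degree, the VCS tends to uniform in $\ell^1$. These bounds assume no reversibility, spectral gap, or restriction on the terminal time.
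\item We show that, for $\eps\geq n^{-1/2}$, the largest factor by which the VCS saves input budget over the uniform allocation is $n\eps^2$, up to a polylogarithmic factor.
\end{itemize}

Section \ref{sec:prelim} gives the definitions and reviews earlier results. Section \ref{sec:example} contains the constructions. Section \ref{sec:gain} bounds the optimal value, and Section \ref{sec:scores} bounds the scores. Section \ref{sec:conclusion} lists the questions that remain.

{\it Notation:} Throughout, $n\geq2$ and $\ell:=\log(\e n)$. We write $a\lesssim b$ if $a\leq Cb$ for an absolute constant $C$, and $a_+:=\max\{a,0\}$. The imaginary unit is $\im$, the standard basis vectors are $e_i$, and $\one$ is the all-ones vector. The Euclidean or Hilbert space norm is $\|\cdot\|$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the usual vector norms and the matrix norms that they induce. The Hilbert--Schmidt and trace norms are $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\tr}$.

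\section{Preliminaries}\label{sec:prelim}

\subsection{VCS and nearly symmetric networks}

Let $\Delta:=\{p\in\Real^n\mid p_i\geq0,\ \sum_ip_i=1\}$. For $T>0$, put
\begin{align*}
W_i(T):=\int_0^T\e^{At}e_ie_i^\top\e^{A^\top t}\,\D t,\qquad W(p,T):=\sum_{i=1}^np_iW_i(T).
\end{align*}
For $p\in\Delta$, this is the controllability Gramian of \eqref{system} with input matrix $\diag(\sqrt{p_1},\dots,\sqrt{p_n})$. A \emph{VCS} is a maximizer of $\det W(p,T)$ over $\Delta$. It is unique for almost all $T$ \cite[Theorem 1]{SK}, and our upper bounds apply to every maximizer at every $T$. The \emph{gain}
\begin{align*}
\Gamma:=\max_{p\in\Delta}\left(\frac{\det W(p,T)}{\det W(\one/n,T)}\right)^{1/n}\geq1
\end{align*}
is the factor by which a uniformly allocated budget must grow to achieve the optimal volume.

Except in Remark \ref{rem:signed}, our results concern $A=-L$, where $L$ is the Laplacian
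\begin{align*}
(Lx)_i=\sum_{j\neq i}a_{ij}(x_i-x_j),\qquad a_{ij}\geq0.
\end{align*}
For $0\leq\eps<1$, we call $L$ \emph{$\eps$-symmetric} if
\begin{align*}
a_{ij}\geq(1-\eps)a_{ji}\qquad\text{for all }i\neq j.
\end{align*}
This condition constrains every edge, however weak. Let $c_{ij}:=\max\{a_{ij},a_{ji}\}$ and $d_i:=\sum_{j\neq i}c_{ij}$, and let $L_0$ be the symmetric Laplacian with weights $c_{ij}$. For $0<q\leq1$, we call $L$ \emph{$q$-spread} if $c_{ij}\leq qd_i$ for all $i\neq j$. Every Laplacian is $1$-spread.

\subsection{Existing results}

Our starting point is \cite[Theorem 2]{SK}, together with the identity established in its proof.

\begin{proposition}[Sato and Kawamura]\label{prop:SK}
If $A$ is symmetric, then $\tr(W(\one,T)^{-1}W_i(T))=1$ for all $i$ and $T>0$, and $\one/n$ is a VCS.
\end{proposition}

The next result is \cite[Lemma 2]{YS}. We quote it only for comparison.

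\begin{proposition}[Yamada and Sato]\label{prop:YS}
Every Hurwitz matrix has a neighborhood on which the infinite-horizon VCS and AECS are Lipschitz functions of $A$.
\end{proposition}

Umezu and Sato \cite{US} studied $T\to\infty$ by rescaling the modes of the Gramian, and we use this device in \eqref{modal}. Their Example 1 is a symmetric $2\times2$ matrix whose limiting objective is constant on $\Delta$. Remarks \ref{rem:two} and \ref{rem:signed} exploit the same degeneracy. Sato identified the VCS with a D-optimal design \cite{OED}, and showed that symmetry does not force uniformity for target versions of the scores \cite{CAS}. Outside controllability scoring, Bof, Baggio, and Zampieri \cite{BBZ} related control energy to the heterogeneity of eigenvector centrality, which also drives our construction. O'Cinneide \cite{OC} showed that small relative errors $\eps$ in a Markov chain cause relative errors $O(n\eps)$ in its stationary distribution.

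\subsection{Limitations of existing results and our objectives}

These results leave three questions unanswered.
\begin{enumerate}[(i)]
\item Can an asymmetry that vanishes as $n\to\infty$ concentrate the VCS on one node?
\item How large can the gain of an $\eps$-symmetric network be?
\item For which $\eps$, and in what sense, must the scores stay near $\one/n$?
\end{enumerate}
Proposition \ref{prop:YS} does not address them, even apart from its Hurwitz assumption, because its constants depend on the network. The bound of \cite{OC} might suggest a critical asymmetry of order $1/n$. We will see that the VCS tolerates much more.

\section{Analyses}

\subsection{Concentration of the VCS on one node}\label{sec:example}

The first theorem answers (i) and gives the lower bound for (ii).

\begin{theorem}\label{thm:example}
Let $n\geq2$ and $T_0>0$.
\begin{enumerate}[(a)]
\item If $n^{-1/2}\leq\eps<1$, there is an $\eps$-symmetric Laplacian on the $n$-node path whose unique VCS is $e_1$ for all $T\geq T_0$.
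\item If $0<\eps<1$, there is an $\eps$-symmetric Laplacian on the $n$-node path with $\Gamma\geq n\eps^2/(1+\eps)$ for all $T\geq T_0$.
\item If $n$ is sufficiently large, there is a $2n^{-1/2}$-symmetric, $\frac23$-spread Laplacian on a connected graph of maximum degree four whose unique VCS is $e_1$ for all $T\geq T_0$.
\end{enumerate}
\end{theorem}

Fix $\rho\in(0,1]$, and define
\begin{align*}
\mu_j:=\rho^{j-1},\qquad N_k:=\sum_{j\leq k}\mu_j,\qquad S_k(p):=\sum_{j\leq k}\mu_j^2p_j.
\end{align*}
Given symmetric weights $c_{jk}$ on a connected graph, we set
\begin{align}
a_{kj}:=c_{jk},\qquad a_{jk}:=\rho^{k-j}c_{jk}\qquad(j<k). \label{weights}
\end{align}
Then $\mu_ja_{jk}=\mu_ka_{kj}$. Hence $L^\top$ is self-adjoint and positive semidefinite for the inner product $\sum_jx_jy_j/\mu_j$, and its kernel is spanned by $v_0:=\mu$.

Suppose that the positive eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ of $L^\top$ are simple, with eigenvectors $v_1,\dots,v_{n-1}$. Writing $P:=\diag(p)$ and $\lambda_0:=0$, we have
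\begin{align}
v_k^\top W(p,T)v_l=(v_k^\top Pv_l)\int_0^T\e^{-(\lambda_k+\lambda_l)t}\,\D t. \label{modal}
\end{align}
Divide the $k$-th row and column of this matrix by $(\int_0^T\e^{-2\lambda_kt}\D t)^{1/2}$. As $T\to\infty$, the off-diagonal entries in row $0$ tend to zero. Thus, after multiplication by a positive factor independent of $p$, the polynomial $\det W(p,T)$ converges coefficientwise to
\begin{align}
S_n(p)G_L(p),\qquad G_L(p):=\det\left[\frac{2\sqrt{\lambda_k\lambda_l}}{\lambda_k+\lambda_l}\,v_k^\top Pv_l\right]_{k,l\geq1}. \label{limit}
\end{align}
Rescaling the eigenvectors multiplies $G_L$ by a positive constant. For a single node, $G_L:=1$. The next lemma computes the effect of attaching one more node weakly.

\begin{lemma}\label{lem:attach}
Let $L$ be a connected network of the form \eqref{weights} on nodes $1,\dots,k-1$, with simple eigenvalues. Form $L_\theta$ by joining node $k$ to a fixed nonempty set of these nodes, with $c_{jk}=\theta$ in \eqref{weights}. For small $\theta>0$, the eigenvalues of $L_\theta$ are simple. With suitably normalized eigenvectors,
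\begin{align*}
\lim_{\theta\to0}G_{L_\theta}(p)=G_L(p)\left(p_k+\frac{S_{k-1}(p)}{N_{k-1}^2}\right)
\end{align*}
coefficientwise.
\end{lemma}
\begin{IEEEproof}
We have $L_\theta\to L\oplus0$. The $k-2$ positive eigenvalues of the limit are simple, so they persist, with left eigenvectors converging to $(v_l,0)$. The eigenvalue $0$ has left eigenvector $(\mu_1,\dots,\mu_k)$. The remaining eigenvalue is positive and tends to zero. Its left eigenvector is orthogonal to all the others in the weighted inner product, so it can be normalized to converge to
\begin{align*}
v=e_k-(\mu_1,\dots,\mu_{k-1},0)/N_{k-1}.
\end{align*}
Indeed, $v$ is orthogonal to $\mu$ and to each $(v_l,0)$, because the entries of $v$ and of $v_l$ sum to zero. The factors in \eqref{limit} that couple the small eigenvalue to the other positive ones tend to zero. Finally, $v^\top Pv=p_k+S_{k-1}(p)/N_{k-1}^2$.
\end{IEEEproof}

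\begin{IEEEproof}[Proof of Theorem \ref{thm:example}]
For a homogeneous polynomial $\Phi$ of degree $n$, consider the condition
\begin{align}
\Phi(e_1)>0,\qquad\partial_j\log\Phi(e_1)<n\quad(j=2,\dots,n). \label{KKT}
\end{align}
It is open in the coefficients of $\Phi$. Euler's identity gives $\partial_1\log\Phi(e_1)=n$. Since $\log\det W(\cdot,T)$ is concave, \eqref{KKT} for $\Phi=\det W(\cdot,T)$ implies that $e_1$ is the unique VCS. It suffices to prove each assertion for all sufficiently large $T$, because multiplying $L$ by a constant rescales time.

(a) Let $\rho=1-\eps$, and give the path the weights $c_{k-1,k}=\theta_k$. By \eqref{weights}, it is $\eps$-symmetric. Choose $\theta_2,\theta_3,\dots,\theta_n$ in this order, each sufficiently small. By Lemma \ref{lem:attach}, the polynomial \eqref{limit} can be made arbitrarily close to
\begin{align*}
\Phi(p):=S_n(p)\prod_{k=2}^n\left(p_k+\frac{S_{k-1}(p)}{N_{k-1}^2}\right).
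\end{align*}
It remains to check \eqref{KKT} for this $\Phi$. Clearly $\Phi(e_1)>0$. For $j\geq2$, the factor with $k=j$ contributes $N_{j-1}^2$ to $\partial_j\log\Phi(e_1)$. The factor $S_n$ and each factor with $k>j$ contribute $\mu_j^2$. Since $N_{j-1}=(1-\mu_j)/\eps$ and $0<\mu_j<1$,
\begin{align}
\partial_j\log\Phi(e_1)=\frac{(1-\mu_j)^2}{\eps^2}+(n-j+1)\mu_j^2\leq n\left((1-\mu_j)^2+\mu_j^2\right)<n. \label{derivative}
\end{align}

(b) Use the same construction. Since $S_k(\one)\leq N_k<1/\eps$,
\begin{align*}
\frac{\Phi(\one/n)}{\Phi(e_1)}=\frac{S_n(\one)}{n^n}\prod_{k=1}^{n-1}\left(N_k^2+S_k(\one)\right)<\left(\frac{1+\eps}{n\eps^2}\right)^n.
\end{align*}
This strict inequality also survives small changes in the coefficients.

(c) Let $\rho=1-n^{-1/2}$. Start with the triangle $c_{12}=1$, $c_{13}=c_{23}=2$. For $k\geq4$, put $c_{k-2,k}=c_{k-1,k}=\theta_k$, where $1\geq\theta_4\geq\theta_5\geq\cdots$ are chosen successively small. The network is $\frac23$-spread, and its asymmetry is $1-\rho^2\leq2n^{-1/2}$.

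At $\rho=1$, the triangle has positive eigenvalues $4$ and $6$, with eigenvectors $(1,-1,0)$ and $(1,1,-2)$. Its polynomial $G$ therefore satisfies $G(e_1)=1/25$. By continuity, for $\rho$ near $1$ the eigenvalues are simple, $G(e_1)>0$, and $|\partial_j\log G(e_1)|\leq C$ for an absolute constant $C$.

The limiting polynomial is $\Phi$ with the factors $k=2,3$ replaced by $G$. For $j\geq4$, \eqref{derivative} applies with $\eps=n^{-1/2}$. For $j=2,3$, the logarithmic derivative is at most $C+(n-2)\mu_j^2\leq C+n-\sqrt n$, which is less than $n$ for large $n$.
\end{IEEEproof}

In the path, each decaying mode compares one node with a weighted average of all earlier nodes. The bias accumulates along the path, so node $1$ keeps a share of at least $\eps$ in every such average. A unit budget at node $1$ thus supplies at least $\eps^2$ to all these modes at once, while the uniform allocation supplies about $1/n$ to each. The two quantities meet at $\eps=n^{-1/2}$. The VCS of node $1$ is then as far from $1/n$ as any score can be, so it cannot be closer than the AECS.

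\begin{remark}\label{rem:two}
For the two-node path, $\partial_2\log\Phi(e_1)=1+\rho^2<2$ for \emph{every} $\eps>0$. For $n/2$ disjoint copies, the determinant is a product of homogeneous quadratics, so each copy receives budget $2/n$. The VCS is therefore $(2/n,0,2/n,0,\dots)$ for large $T$. Hence no positive $\eps$ guarantees closeness to $\one/n$ without a further assumption.
\end{remark}

\begin{remark}\label{rem:signed}
Signed matrices have no positive threshold. Let $n$ be a power of two, let $U$ be an $n\times n$ Hadamard matrix, and fix $0<\rho<1$. Put $V:=U\diag(1,\rho,\dots,\rho)$ and $A:=-V^{-1}\diag(\theta,\theta^2,\dots,\theta^n)V$ with $\theta>0$. This matrix is Hurwitz. Its opposite entries either both vanish or have ratio in $[\rho^2,\rho^{-2}]$. Apply \eqref{modal} to the rows of $V$, and let $T\to\infty$ and then $\theta\to0$. The normalized determinant tends to $(p_1+\rho^2\sum_{j\geq2}p_j)^n$, which satisfies \eqref{KKT}. So the VCS is $e_1$ for small $\theta$ and large $T$, however close $\rho$ is to $1$.
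\end{remark}

\subsection{Near optimality of the uniform allocation}\label{sec:gain}

We now show that Theorem \ref{thm:example}(b) is optimal up to logarithms when $\eps\geq n^{-1/2}$, and that the gain is close to $1$ well below this value. Put
\begin{align*}
\delta:=\ell^4\sqrt{\eps+n\eps^2}.
\end{align*}

\begin{theorem}\label{thm:gain}
There is an absolute constant $C$ such that $\Gamma\leq(1+C\delta)^2$ for every $\eps$-symmetric Laplacian and every $T>0$.
\end{theorem}

The proof compares the trajectories of $L$ with those of $L_0$. A network can have about $n$ separate time scales, so the errors must be summed over scales without counting them. Four lemmas prepare for this. The first bounds $E:=L-L_0$.

\begin{lemma}\label{lem:current}
If $L$ is $\eps$-symmetric, then $\|Ex\|_\infty\leq\eps\|L_0x\|_1$ for all $x\in\Real^n$.
\end{lemma}
\begin{IEEEproof}
Fix $k$ and let $S:=\{j\mid x_j\geq x_k\}$. Since the entries of $L_0x$ sum to zero,
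\begin{align*}
\sum_lc_{kl}(x_k-x_l)_+\leq\sum_{j\in S,\,l\notin S}c_{jl}(x_j-x_l)=\sum_{j\in S}(L_0x)_j\leq\tfrac12\|L_0x\|_1.
\end{align*}
Add the same inequality for $-x$, and use $|a_{kl}-c_{kl}|\leq\eps c_{kl}$.
\end{IEEEproof}

The second lemma concerns the resolvent. Part (a) is the classical first-passage decomposition, and part (c) adapts the polygon argument of Dmitriev and Dynkin \cite{DD}.

\begin{lemma}\label{lem:resolvent}
Let $L$ be a Laplacian, fix $i$, and put $g(s):=s(sI+L)^{-1}e_i$ for $\mathrm{Re}\,s>0$.
\begin{enumerate}[(a)]
\item We have $g_k=H_k/m$, where $H_k$ and $m$ are Laplace transforms of nonnegative measures on $[0,\infty)$. Moreover, $H_i=1$, and $0\leq H_k\leq1\leq m$ on $(0,\infty)$.
\item If $L$ is symmetric, then $m=\sum_kH_k$. If $L$ is $\frac12$-symmetric, then $m\leq n2^{n-1}$ on $(0,\infty)$.
\item $\|g(s)\|_\infty\leq7n^2$. In particular, $1/|m(s)|\leq7n^2$.
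\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Consider the Markov chain with transition matrices $\e^{-Lt}$, and let $\tau$ be its hitting time of $i$. Define
\begin{align*}
H_k(s):=\mathbb E_k[\e^{-s\tau};\tau<\infty],\qquad m(s):=1+\sum_{j\neq i}a_{ij}\int_0^\infty\e^{-st}\,\mathbb P_j(\tau>t)\,\D t.
\end{align*}
Conditioning on the first jump gives $((sI+L)H)_k=0$ for $k\neq i$. Also $((sI+L)H)_i=s+\sum_ja_{ij}(1-H_j)=sm$. Thus $H=mg$, and $m\neq0$ because $H_i=1$.

(b) In the symmetric case, $\one^\top g=1$. In the $\frac12$-symmetric case, the component of $i$ is strongly connected. If $\varpi$ is its stationary distribution, then $m\leq m(0+)=1/\varpi_i$. By the Markov chain tree theorem \cite{AT}, $\varpi_j$ is proportional to the sum, over spanning trees, of the product of the jump rates along the edges oriented toward $j$. Moving the root reverses at most $n-1$ edges, so $\varpi_j\leq2^{n-1}\varpi_i$. Summing over $j$ gives the bound.

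(c) Let $\omega\in\Real\setminus\{0\}$, and normalize $x\in\mathbb C^n$ so that $x_k=\|x\|_\infty=1$ for some $k$. Choose $t\in[0,2\pi/|\omega|]$ such that $\e^{\im\omega t}$ makes an angle of at least $\pi/n$ with every nonzero $x_j$. Since $\e^{-Lt}$ is stochastic,
\begin{align*}
1-t\|(\im\omega I+L)x\|_\infty\leq\mathrm{Re}\big(\e^{-(\im\omega I+L)t}x\big)_k\leq\cos\frac\pi n\leq1-\frac2{n^2}.
\end{align*}
Hence $|\omega|\|x\|_\infty\leq\pi n^2\|(\im\omega I+L)x\|_\infty$ for all $x$ and $\omega$. For $s=\sigma+\im\omega$, the formula $(sI+L)^{-1}=\int_0^\infty\e^{-st}\e^{-Lt}\D t$ gives $\sigma\|x\|_\infty\leq\|(sI+L)x\|_\infty$. Together these yield $|s|\|x\|_\infty\leq(1+2\pi n^2)\|(sI+L)x\|_\infty$, and $1+2\pi n^2\leq7n^2$.
\end{IEEEproof}

The third lemma bounds the total length of a symmetric heat flow. Its first step is the interpolation argument of Stein \cite{Stein}.

\begin{lemma}\label{lem:heat}
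For $h(t):=\e^{-L_0t}e_i$,
\begin{align*}
\|\dot h(t)\|_1\lesssim\frac\ell t,\qquad\|\ddot h(t)\|_1\lesssim\frac{\ell^2}{t^2},\qquad\int_0^\infty\|\dot h\|_1\,\D t\lesssim\ell^3,\qquad\int_0^\infty t\|\dot h\|_1^2\,\D t\lesssim\ell^4.
\end{align*}
\end{lemma}
\begin{IEEEproof}
We have $\|\e^{-\zeta L_0}\|_1=1$ for $\zeta>0$ and $\|\e^{-\zeta L_0}\|_1\leq\sqrt n$ for $\mathrm{Re}\,\zeta\geq0$. The three-lines theorem in the variable $\log\zeta$ gives $\|\e^{-\zeta L_0}\|_1\leq n^{|\arg\zeta|/\pi}$. On the circle $|\zeta-t|=t/\ell$, this is at most $\sqrt\e$. Cauchy's estimate yields $\|(tL_0)^j\e^{-tL_0}\|_1\lesssim\ell^j$ for $j=1,2$, which proves the first two bounds.

Apply Lemma \ref{lem:resolvent} to $L_0$. On $(0,\infty)$, each $H_k$ is nonincreasing and $m=\sum_kH_k\in[1,n]$. Thus $\|g'\|_1\leq-2m'/m$, and the curve $t\mapsto g(1/t)=(I+tL_0)^{-1}e_i$ has $\ell^1$ length at most $2\log n$. The third bound follows from
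\begin{align*}
\dot h(t)=(I+tL_0)^2\e^{-tL_0}\,\frac{\D}{\D t}g(1/t).
\end{align*}
The first and third bounds imply the fourth.
\end{IEEEproof}

For nonsymmetric $L$, we use an averaged form of variation. For a bounded measurable $F:[0,\infty)\to\Real$ and $\sigma>0$, define
\begin{align*}
\Omega_\sigma(F):=\inf_{c\in\Real}\left(\sigma\int_0^\infty|F(t)-c|^2\e^{-2\sigma t}\,\D t\right)^{1/2}.
\end{align*}
This is a seminorm, and $\Omega_\sigma(F)\leq\sup|F|$.

\begin{lemma}\label{lem:osc}
Let $L$ be $\frac12$-symmetric, and let $F(t):=(\e^{-Lt})_{ki}$. If $F\leq M$ with $1/n\leq M\leq1$, then
\begin{align*}
\int_0^\infty\Omega_\sigma(F)\,\frac{\D\sigma}\sigma\lesssim M\ell^2.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $g=H/m$ for the $k$-th component in Lemma \ref{lem:resolvent}. The Laplace transform of $F$ is $g(s)/s$, so $0\leq g(\sigma)\leq M$. Plancherel's theorem with $c=g(\sigma)$ gives
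\begin{align}
\Omega_\sigma(F)^2\leq\frac1{2\pi}\int_\Real\frac{|g(\sigma+\im\sigma v)-g(\sigma)|^2}{1+v^2}\,\D v. \label{plancherel}
\end{align}

For a nonincreasing function $u$, put $\dec_vu(\sigma):=u(\sigma)-u((1+|v|)\sigma)$. This is nondecreasing in $|v|$. If $u$ is bounded, Frullani's formula gives
\begin{align}
\int_0^\infty\dec_vu(\sigma)\,\frac{\D\sigma}\sigma=\big(u(0+)-u(\infty)\big)\log(1+|v|). \label{frullani}
\end{align}
Let $s=\sigma+\im\sigma v$. If $u$ is the Laplace transform of a nonnegative measure, then $|u(s)-u(\sigma)|\leq3\dec_vu(\sigma)$, because $|\e^{\im x}-1|\leq3(1-\e^{-|x|})$ for real $x$. Applying this to $H$ and $m$, we obtain
\begin{align}
|g(s)-g(\sigma)|=\frac{|H(s)-H(\sigma)-g(\sigma)(m(s)-m(\sigma))|}{|m(s)|}\leq\frac{3(\dec_vH+g\,\dec_vm)}{|m(s)|}. \label{increment}
\end{align}
Here and below, functions without an argument are evaluated at $\sigma$. We split \eqref{plancherel} at $|v|=\Lambda:=n^8$.

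\emph{High frequencies.} Let $\beta(\sigma)^2$ be the contribution of $|v|>\Lambda$. Since $g\,\dec_vm\leq(\dec_vm)/m\leq\dec_v\log m$, Lemma \ref{lem:resolvent}(c) bounds \eqref{increment} by $21n^2\dec_v(H+\log m)$. Splitting the range of $|v|$ dyadically gives
\begin{align*}
\beta\lesssim n^2\sum_{j\geq1}(2^j\Lambda)^{-1/2}\,\dec_{2^j\Lambda}(H+\log m).
\end{align*}
By Lemma \ref{lem:resolvent}(b), $0\leq H+\log m\lesssim n$. Hence \eqref{frullani} yields $\int_0^\infty\beta\,\D\sigma/\sigma\lesssim n^3\Lambda^{-1/2}\ell\leq M\ell$.

\emph{Low frequencies.} We claim that $\Omega_\sigma(F)\leq\alpha+\beta$, where
\begin{align*}
\alpha:=\frac6m\left(\dec_\Lambda H+\sqrt{Mg}\,\dec_\Lambda m\right).
\end{align*}
If $\dec_\Lambda m\leq m/6$, then $|m(s)|\geq m/2$ for $|v|\leq\Lambda$. The claim then follows from \eqref{plancherel}, \eqref{increment}, and $g\leq\sqrt{Mg}$. If $\dec_\Lambda m>m/6$, the choice $c=0$ gives $\Omega_\sigma(F)\leq\sqrt{Mg}\leq\alpha$.

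To integrate $\alpha$, define
\begin{align*}
\Psi_1(x):=\int_0^x\min\{1,M/u\}\,\D u,\qquad\Psi_2(x):=\int_1^x\min\{M,\sqrt{M/u}\}\,\frac{\D u}u.
\end{align*}
Both functions are increasing and concave. From $H/m\leq M$ and $H\leq1\leq m$, we get $1/m\leq\Psi_1'(H)$ and $\sqrt{Mg}/m\leq\Psi_2'(m)$. Concavity therefore gives
\begin{align*}
\alpha\leq6\,\dec_\Lambda(\Psi_1\circ H+\Psi_2\circ m).
\end{align*}
Now $\Psi_1(1)+\Psi_2(\infty)=M(3+2\log(1/M))\lesssim M\ell$. By \eqref{frullani}, $\int_0^\infty\alpha\,\D\sigma/\sigma\lesssim M\ell^2$.
\end{IEEEproof}

We can now make the comparison. In $L^2([0,T];\Real^n)$, consider the $n$-dimensional subspaces
\begin{align*}
\mathcal H:=\{t\mapsto\e^{-L^\top t}\xi\mid\xi\in\Real^n\},\qquad\mathcal H_0:=\{t\mapsto\e^{-L_0t}\xi\mid\xi\in\Real^n\},
\end{align*}
with orthogonal projections $\Pi$ and $\Pi_0$. Let $R_iy:=y_i\in L^2[0,T]$ be the $i$-th coordinate of $y$. For $y\in\mathcal H$, we have $\|R_iy\|^2=y(0)^\top W_i(T)y(0)$ and $\|y\|^2=y(0)^\top W(\one,T)y(0)$. Consequently,
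\begin{align}
\|R_i\Pi\|_{\HS}^2=\tr\big(W(\one,T)^{-1}W_i(T)\big),\qquad\|R_i\Pi_0\|_{\HS}=1, \label{leverage}
\end{align}
where the second identity is Proposition \ref{prop:SK} for $-L_0$.

\begin{proposition}\label{prop:compare}
For every $\eps$-symmetric Laplacian and every $T>0$,
\begin{align*}
\kappa:=\max_i\|R_i(I-\Pi_0)\Pi\|_{\HS}\lesssim\delta.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Since $\kappa\leq\sqrt n$, we may assume $\eps\leq1/2$. Fix $i$, and put
\begin{align*}
z(t):=\e^{-Lt}e_i,\qquad h(t):=\e^{-L_0t}e_i,\qquad r:=z-h,\qquad f:=Eh.
\end{align*}

\emph{Step 1: Bounds on $r$ and $f$.} We have $\dot r=-Lr-f$ and $r(0)=0$. Since $\|\e^{-Lt}\|_\infty=1$, Lemmas \ref{lem:current} and \ref{lem:heat} give
\begin{align}
\eta:=\sup_{t\geq0}\|r(t)\|_\infty\leq\int_0^\infty\|f\|_\infty\,\D t\lesssim\eps\ell^3,\qquad\int_0^\infty t\|f\|^2\,\D t\lesssim n\eps^2\ell^4. \label{rf}
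\end{align}
Both $z_k$ and $h_k$ are bounded by $M_k:=\min\{1,\sup_th_k(t)+\eta+1/n\}$. Moreover, $\sum_k\sup_th_k\leq1+\int_0^\infty\|\dot h\|_1\D t$, so $\sum_kM_k\lesssim(1+n\eps)\ell^3$. We also have $\Omega_\sigma(r_k)^2\leq\eta(\Omega_\sigma(z_k)+\Omega_\sigma(h_k))$. Lemma \ref{lem:osc}, applied to $L$ and to $L_0$, now yields
\begin{align}
\sum_k\int_0^\infty\Omega_\sigma(r_k)^2\,\frac{\D\sigma}\sigma\lesssim\eta\ell^2\sum_kM_k\lesssim\delta^2. \label{oscsum}
\end{align}

\emph{Step 2: A formula for the error.} Define, with continuous extension to $\lambda=0$,
\begin{align}
\varphi(\lambda):=\left(\int_0^T\e^{-2\lambda t}\,\D t\right)^{-1}=\frac{2\lambda}{1-\e^{-2\lambda T}},\qquad\psi_s(\lambda):=\frac{\sinh(\lambda(T-s))}{\sinh(\lambda T)}. \label{phi}
\end{align}
The projection onto $\mathcal H_0$ satisfies $(\Pi_0y)_i(t)=\int_0^Ty(s)^\top\varphi(L_0)h(t+s)\,\D s$. The function $x(t,s):=\psi_s(L_0)h(t)$ satisfies
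\begin{align*}
x(t,0)=h(t),\qquad x(t,T)=0,\qquad-\partial_sx+L_0x=\varphi(L_0)h(t+s).
\end{align*}
Let $y\in\mathcal H$, so that $\dot y=-L^\top y$ and $y_i(t)=y(0)^\top z(t)$. Integrating $\partial_s(y(s)^\top x(t,s))$ over $[0,T]$ gives
\begin{align*}
y_i(t)-(\Pi_0y)_i(t)=y(0)^\top r(t)+\int_0^Ty(s)^\top Ex(t,s)\,\D s.
\end{align*}
For $b\in\Real^n$, let $\|b\|_*:=\sup\{y(0)^\top b\mid y\in\mathcal H,\ \|y\|\leq1\}$. Summing squares over an orthonormal basis of $\mathcal H$, we obtain
\begin{align}
\|R_i(I-\Pi_0)\Pi\|_{\HS}^2\leq2\int_0^T\|r(t)\|_*^2\,\D t+2\int_0^T\!\!\int_0^T\|Ex(t,s)\|^2\,\D s\,\D t. \label{twoterms}
\end{align}

\emph{Step 3: The second term.} Expanding $\psi_s$ in a geometric series gives
\begin{align*}
L_0x(t,s)=\sum_{j\geq0}\big(\dot h(t+2T-s+2jT)-\dot h(t+s+2jT)\big).
\end{align*}
The terms with $j\geq1$ are integrals of $\ddot h$ over nonoverlapping subintervals of $[2T,\infty)$. Also $t+2T-s\geq T$. Lemma \ref{lem:heat} thus gives $\|L_0x(t,s)\|_1\lesssim\|\dot h(t+s)\|_1+\ell^2/T$. By Lemma \ref{lem:current}, $\|Ex\|^2\leq n\eps^2\|L_0x\|_1^2$. Using Lemma \ref{lem:heat} again, the second term of \eqref{twoterms} is $\lesssim n\eps^2\ell^4\leq\delta^2$.

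\emph{Step 4: The first term.} For $y\in\mathcal H$ and $0\leq s\leq\min\{t,T\}$, variation of constants gives
\begin{align}
y(0)^\top r(t)=y(s)^\top r(t-s)-\int_0^sy(u)^\top f(t-u)\,\D u. \label{duhamel}
\end{align}
For $0<t\leq T$, subtract \eqref{duhamel} at $2t$ from \eqref{duhamel} at $t$, and average over $s\in[0,t/2]$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|r(t)-r(2t)\|_*^2&\lesssim\frac1{t^2}\int_0^{t/2}\|r(t-s)-r(2t-s)\|^2\,\D s+\int_{t/2}^{2t}\|f(u)\|^2\,\D u\\
&\lesssim\frac1t\sum_k\Omega_{1/t}(r_k)^2+\int_{t/2}^{2t}\|f(u)\|^2\,\D u.
\end{align*}
The last step holds because the difference is unchanged when a constant vector is subtracted from $r$. By \eqref{rf} and \eqref{oscsum},
\begin{align*}
J_1^2:=\int_0^T\|r(t)-r(2t)\|_*^2\,\D t\lesssim\delta^2.
\end{align*}
For $T\leq t\leq2T$, averaging \eqref{duhamel} over $s\in[0,T/2]$ gives $\|r(t)\|_*^2\lesssim n\eta^2/T+\int_{T/2}^{2T}\|f\|^2\D u$. So \eqref{rf} implies
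\begin{align*}
J_2^2:=\int_T^{2T}\|r(t)\|_*^2\,\D t\lesssim\delta^2.
\end{align*}
Finally, $J:=(\int_0^T\|r\|_*^2\D t)^{1/2}$ is finite, and the triangle inequality gives
\begin{align*}
J\leq J_1+\left(\int_0^T\|r(2t)\|_*^2\,\D t\right)^{1/2}\leq J_1+\frac{J+J_2}{\sqrt2}.
\end{align*}
Hence $J\lesssim\delta$, and \eqref{twoterms} proves the proposition.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gain}]
By \eqref{leverage}, $\|R_i\Pi\|_{\HS}\leq\|R_i\Pi_0\Pi\|_{\HS}+\kappa\leq1+\kappa$. As in Atwood's efficiency bound for designs \cite{Atwood}, the arithmetic--geometric mean inequality gives, for every $p\in\Delta$,
\begin{align}
\left(\frac{\det W(p,T)}{\det W(\one/n,T)}\right)^{1/n}\leq\frac1n\tr\big(W(\one/n,T)^{-1}W(p,T)\big)=\sum_ip_i\|R_i\Pi\|_{\HS}^2\leq(1+\kappa)^2. \label{atwood}
\end{align}
Proposition \ref{prop:compare} completes the proof.
\end{IEEEproof}

For $\eps\geq n^{-1/2}$, Theorems \ref{thm:example}(b) and \ref{thm:gain} place the worst-case gain between $n\eps^2/2$ and $O(n\eps^2\ell^8)$.

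\subsection{The VCS below the threshold}\label{sec:scores}

A gain close to $1$ does not locate the maximizer, as Remark \ref{rem:two} shows. The next theorem does so and answers (iii).

\begin{theorem}\label{thm:scores}
There is an absolute constant $C$ such that, for every $\eps$-symmetric Laplacian and every $T>0$, every VCS $p$ satisfies
\begin{align}
\sum_{i=1}^n\left(p_i-\frac2n\right)_+\leq C\sqrt\delta. \label{excess}
\end{align}
If the Laplacian is also $q$-spread, then for every integer $k\geq0$,
\begin{align}
\|p-\one/n\|_1\leq q^k+C\,6^k\sqrt\delta. \label{uniform}
\end{align}
\end{theorem}

For the proof, we associate with each node a trajectory of the symmetric system that has at least half of its squared norm at that node.

\begin{lemma}\label{lem:test}
Let $L$ be $q$-spread with $0<q\leq1$. There are unit vectors $y^1,\dots,y^n\in\mathcal H_0$ such that
\begin{align*}
\|R_iy^i\|^2\geq\frac1{1+q}\quad(i=1,\dots,n),\qquad\sum_iy^i(y^i)^*\preceq3\Pi_0.
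\end{align*}
\end{lemma}
\begin{IEEEproof}
The function $\varphi(\lambda)=\lambda+\lambda\coth(\lambda T)$ in \eqref{phi} is convex on $[0,\infty)$. Moreover, $\varphi(\lambda)/\lambda$ is decreasing, and $\max\{1/T,2\lambda\}\leq\varphi(\lambda)\leq1/T+2\lambda$. Let $\nu$ be the spectral measure of $L_0$ at $e_i$. Then
\begin{align*}
\int\lambda\,\D\nu=d_i,\qquad\int\lambda^2\,\D\nu=d_i^2+\sum_{j\neq i}c_{ij}^2\leq(1+q)d_i^2.
\end{align*}
By Jensen's inequality, $w_i:=\int\varphi\,\D\nu\geq\varphi(d_i)$. Define
\begin{align*}
y^i(t):=w_i^{-1/2}\e^{-L_0t}\varphi(L_0)e_i.
\end{align*}
The Gram matrix of these vectors is $\diag(w)^{-1/2}\varphi(L_0)\diag(w)^{-1/2}$, which has unit diagonal. Since $L_0\preceq2\diag(d)$,
\begin{align*}
\varphi(L_0)\preceq T^{-1}I+4\diag(d)\preceq3\diag(w).
\end{align*}
The Gram matrix therefore has norm at most $3$, which proves the second assertion.

If $d_i=0$, then $\|R_iy^i\|=1$. Otherwise, put $b:=(1+q)d_i$. The monotonicity of $\varphi(\lambda)/\lambda$ gives $(\lambda-b)\varphi(\lambda)\leq(\lambda-b)\lambda\varphi(b)/b$ for all $\lambda\geq0$. Integrating shows that the probability measure $\varphi\,\D\nu/w_i$ has mean at most $b$. By Jensen's inequality, $y^i_i(t)\geq\sqrt{w_i}\,\e^{-bt}$. Hence $\|R_iy^i\|^2\geq\varphi(d_i)/\varphi(b)\geq d_i/b=1/(1+q)$.
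\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:scores}]
By Proposition \ref{prop:compare}, it suffices to prove the bounds with $\kappa$ in place of $\delta$. We may assume $\kappa\leq1$, since they are otherwise trivial.

\emph{Step 1: Transfer to the symmetric system.} Let $D$ multiply the $i$-th coordinate of a trajectory by $\sqrt{np_i}$. Put $Y:=D\Pi$ and $Y_0:=D\Pi_0$. The eigenvalues $\gamma_1,\dots,\gamma_n$ of $Y^*Y$ on $\mathcal H$ are those of $W(\one/n,T)^{-1}W(p,T)$. Their product is at least $1$ because $p$ is optimal. Thus $\sum_j\sqrt{\gamma_j}\geq n$, and \eqref{atwood} gives
\begin{align*}
n\leq\sum_j\gamma_j=\|Y\|_{\HS}^2\leq n(1+\kappa)^2.
\end{align*}
It follows that $\sum_j(\sqrt{\gamma_j}-1)^2\leq3n\kappa$. By the Cauchy--Schwarz inequality, $\|Y^*Y-\Pi\|_{\tr}\lesssim n\sqrt\kappa$.

We have $\|Y_0\|_{\HS}^2=n$ by \eqref{leverage}, and $\|Y-Y_0\Pi\|_{\HS}\leq\sqrt n\,\kappa$ by the definition of $\kappa$. Hence $\|Y_0\Pi\|_{\HS}\geq\sqrt n(1-\kappa)$, and
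\begin{align*}
\|Y-Y_0\|_{\HS}^2=\|Y-Y_0\Pi\|_{\HS}^2+\|Y_0(I-\Pi)\|_{\HS}^2\leq n\kappa^2+n-n(1-\kappa)^2=2n\kappa.
\end{align*}
Therefore $\|Y^*Y-Y_0^*Y_0\|_{\tr}\lesssim n\sqrt\kappa$. The same calculation with $D=I$ gives $\|\Pi-\Pi_0\|_{\HS}^2\leq2n\kappa$. This difference has rank at most $2n$, so $\|\Pi-\Pi_0\|_{\tr}\leq2n\sqrt\kappa$. With $x:=np-\one$, we conclude that
\begin{align}
Z:=Y_0^*Y_0-\Pi_0=\sum_jx_j\Pi_0R_j^*R_j\Pi_0\qquad\text{satisfies}\qquad\|Z\|_{\tr}\lesssim n\sqrt\kappa. \label{Z}
\end{align}

\emph{Step 2: Proof of \eqref{excess}.} Let $S:=\{i\mid p_i>2/n\}$. Apply Lemma \ref{lem:test} with $q=1$, and let $Q$ be the orthogonal projection onto the span of $\{y^i\mid i\in S\}$. Then
\begin{align*}
\frac n2\sum_{i\in S}p_i\leq\sum_inp_i\|R_iQ\|_{\HS}^2=\tr Q+\tr(QZ)\leq|S|+\|Z\|_{\tr}.
\end{align*}
Together with \eqref{Z}, this proves \eqref{excess}.

\emph{Step 3: Proof of \eqref{uniform}.} Let $B_{ij}:=\|R_jy^i\|^2$. The rows of $B$ sum to $1$. By Lemma \ref{lem:test} and \eqref{leverage}, $B_{ii}\geq1/(1+q)$ and the columns of $B$ sum to at most $3$. The same lemma gives
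\begin{align*}
\|Bx\|_1=\sum_i|\langle y^i,Zy^i\rangle|\leq\sum_i\langle y^i,|Z|y^i\rangle\leq3\|Z\|_{\tr}.
\end{align*}
Write $B=\diag(B_{11},\dots,B_{nn})(I+K)$. Then $\|K\|_\infty\leq q$, $\|K\|_1\leq6$, and $\|(I+K)x\|_1\lesssim n\sqrt\kappa$. Since $x_j\geq-1$, Step 2 allows us to write $x=x'+x''$ with $\|x'\|_\infty\leq1$ and $\|x''\|_1\lesssim n\sqrt\kappa$. Now
\begin{align*}
x=(-K)^kx'+(-K)^kx''+\sum_{j=0}^{k-1}(-K)^j(I+K)x.
\end{align*}
The first term has $\ell^1$ norm at most $nq^k$. The others have total $\ell^1$ norm $\lesssim6^kn\sqrt\kappa$. Dividing by $n$ proves \eqref{uniform}.
\end{IEEEproof}

By Remark \ref{rem:two}, the constant $2$ in \eqref{excess} cannot be lowered, and closeness to $\one/n$ fails for $q=1$. Letting first $n\to\infty$ and then $k\to\infty$ in Theorems \ref{thm:gain} and \ref{thm:scores} gives the following.

\begin{corollary}
Let $\eps_n=o(n^{-1/2}\log^{-4}n)$. Uniformly over all $\eps_n$-symmetric Laplacians on $n$ nodes, all $T>0$, and all VCS vectors $p$, we have $\Gamma\to1$ and $\sum_i(p_i-2/n)_+\to0$. In particular, $\max_ip_i\to0$. For each fixed $q<1$, $\|p-\one/n\|_1\to0$ uniformly over those Laplacians that are $q$-spread.
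\end{corollary}

Thus the class of $\frac23$-spread networks exhibits both extremes. At asymmetry $o(n^{-1/2}\log^{-4}n)$, every VCS is asymptotically uniform in $\ell^1$. At asymmetry $2n^{-1/2}$, one node can hold the entire score.

\section{Concluding Remarks}\label{sec:conclusion}

\subsection{Summary}

For Laplacian dynamics, the uniformity theorem of Sato and Kawamura has an approximate form that holds at relative asymmetry $o(n^{-1/2}\log^{-4}n)$, for all weights and terminal times. Without further assumptions, it bounds the gain and the excess of the scores over $2/n$. For $q$-spread networks with $q<1$ fixed, it gives uniformity in $\ell^1$. Neither statement extends to all asymmetries of order $n^{-1/2}$, where the VCS can be a vertex of the simplex.

\subsection{Open questions}

A factor $\log^4n$ separates the two sides of the threshold, and we do not know whether it can be removed. We have not optimized the absolute constants, so the upper bounds should not be read as numerical guarantees at $n=90$.

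The constructions use many separated time scales. They show that near symmetry alone does not explain a nearly uniform VCS, and they do not contradict the measurements in \cite{SK}. The threshold for networks whose nonzero weights lie in a polynomial range remains to be determined.

\end{document}
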